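# A Corrected Three-Term Polak–Ribière–Polyak Conjugate Gradient Method for Multicriteria Optimization and Its Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elboulqe and El Maghri (preprint of March 2023) stated that the residuals $g^k$ of their explicit three-term conjugate gradient method for two criteria satisfy $\liminf\|g^k\|=0$ when the level set is bounded and the gradients are Lipschitz continuous. We show that this fails already for two strongly convex quadratics in the plane. We then change one vector in the scheme and prove stronger conclusions for any number of criteria with Lipschitz gradients. The direction remains explicit for two criteria, and it is never restarted or truncated. With the original line search and one criterion bounded below, an $\varepsilon$-critical point is reached in $O(\varepsilon^{-2})$ iterations. The lower limit becomes a limit if the steps are capped, or if the criteria are quasiconvex with a bounded level set. For convex criteria with a bounded level set, a large Armijo constant or a self-adjusting cap gives $\|g^k\|=o(1/k)$ at the last iterate, and convergence to a weak Pareto optimum.

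**Keywords.** Multicriteria optimization, Pareto critical point, PRP conjugate gradient method, Line search, Worst-case complexity, Counterexample.

## 1 Introduction

Consider the multicriteria problem

$$(P)\quad \min_{x\in\mathbb R^n}\ F(x)=\big(F_1(x),\dots,F_m(x)\big),$$

where every $F_i:\mathbb R^n\to\mathbb R$ is continuously differentiable. Descent methods for (P), such as steepest descent [7], decrease all the criteria at each iteration without fixing weights in advance.

For $m=1$, the modified Polak–Ribière–Polyak (MPRP) conjugate gradient (CG) method of Zhang, Zhou and Li [20] reads

$$x^{k+1}=x^k+t_kd^k,\qquad d^0=-g^0,\qquad d^k=-g^k+\beta_kd^{k-1}-\theta_ky^{k-1},\tag{1}$$

$$\beta_k=\frac{\langle g^k,y^{k-1}\rangle}{\|g^{k-1}\|^2},\qquad \theta_k=\frac{\langle g^k,d^{k-1}\rangle}{\|g^{k-1}\|^2},\tag{2}$$

where $g^k$ is the gradient at $x^k$ and $y^{k-1}=g^k-g^{k-1}$. It satisfies $\langle g^k,d^k\rangle=-\|g^k\|^2$ for all stepsizes.

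Elboulqe and El Maghri [6] carried this scheme over to $m=2$, under the name B-MPRP. Their idea, which we keep, is to take for $g^k$ a convex combination of the gradients for which (1) descends for both criteria. Their main result [6, Theorem 2.1] asserts that $\liminf\|g^k\|=0$ with Armijo-type steps, a bounded level set and Lipschitz gradients. However, the proof of [6, Lemma 2.1(ii)] uses $\|g^k-g^{k-1}\|\le L\|x^k-x^{k-1}\|$, which overlooks the change of weights between two iterations. We shall see that the theorem itself is false. All our references to [6] concern the version of March 22, 2023.

Global convergence of other multicriteria CG methods is studied in [9, 14, 16, 17]. In particular, Lin and Du [14] obtain a lower-limit result for a different three-term scheme, with a truncated PRP parameter and Wolfe-type steps. The complexity $O(\varepsilon^{-2})$ is known for steepest descent [8], for a memory gradient method [5], and for scalar CG with suitable restarts [4].

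The strongest multicriteria CG result known to us is that of Liu, Chen, Lv, Song and Yao [15]. On a compact level set, they prove that the criticality measure tends to zero, and they obtain $O(\varepsilon^{-2})$ complexity under a Lipschitz condition. Their CG parameter is damped so that the direction is never longer than a fixed multiple of a scaled steepest descent direction.

In this paper we compute $y^{k-1}$ with the weights of the previous iteration, and we leave (1)–(2) otherwise untouched. The resulting method, called M-MPRP, is defined for all $m$ and coincides with MPRP for $m=1$. For Lipschitz gradients, we prove the following.

- With the line search of [6] and only one criterion bounded below, the complexity is $O(\varepsilon^{-2})$. This is the order in [15], obtained without damping, restarts, Wolfe conditions or compactness. Moreover, $\sum\|g^k\|^2<\infty$ if the steps are capped, or if the criteria are quasiconvex and the level set is bounded (Theorem 2.1).
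- Suppose that the criteria are convex and that some point dominates all the iterates. With a large Armijo constant or a self-adjusting cap, every iterate obeys a dimension-free bound $\|g^k\|=O(1/k)$. In addition, $k\|g^k\|\to0$ and the whole sequence converges (Theorem 2.2). We know of no earlier last-iterate rate of this order for a multicriteria CG method without strong convexity.

Section 2 presents and analyses the method. Section 3 proves the failure of B-MPRP and compares the two methods.

## 2 The M-MPRP method

Let $\Lambda$ be the unit simplex of $\mathbb R^m$, and put

$$\omega(x)=\min_{\lambda\in\Lambda}\Big\|\sum_{i=1}^m\lambda_i\nabla F_i(x)\Big\|.$$

The function $\omega$ is continuous. A point $x$ is *Pareto critical* if $\omega(x)=0$, and *$\varepsilon$-critical* if $\omega(x)\le\varepsilon$. It is a *weak Pareto optimum* if no $x'$ satisfies $F_i(x')<F_i(x)$ for all $i$. Along a sequence $(x^k)$ we write

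$$g_i^k=\nabla F_i(x^k),\qquad g^k(\lambda)=\sum_i\lambda_ig_i^k,\qquad C_k=g^k(\Lambda),\qquad s^k=x^{k+1}-x^k.$$

### 2.1 The M-MPRP descent scheme

Set $S_0=0$. For $k\ge1$, given $d^{k-1}$ and $g^{k-1}=g^{k-1}(\lambda^{k-1})\ne0$, define

$$y^{k-1}=g^k(\lambda^{k-1})-g^{k-1},\qquad S_kv=\frac{\langle v,y^{k-1}\rangle d^{k-1}-\langle v,d^{k-1}\rangle y^{k-1}}{\|g^{k-1}\|^2}.\tag{3}$$

Gradient differences with frozen weights are familiar from multicriteria quasi-Newton methods [1, 13]. Here they make $S_k$ a skew-symmetric linear map that does not depend on the new weights. Replacing $y^{k-1}$ by its component orthogonal to $d^{k-1}$ does not change $S_k$, so Bessel's inequality gives

$$\|S_k\|\le\frac{\|d^{k-1}\|\,\|y^{k-1}\|}{\|g^{k-1}\|^2}.\tag{4}$$

We choose $\lambda^k\in\Lambda$ so that the vectors

$$g^k=g^k(\lambda^k),\qquad w^k=S_kg^k,\qquad d^k=-g^k+w^k\tag{5}$$

satisfy

$$\langle h-g^k,d^k\rangle\le0,\qquad\forall h\in C_k.\tag{6}$$

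Thus $d^k$ has exactly the form (1)–(2).

**Proposition 2.1**

*(i) There is a unique $g^k\in C_k$ satisfying (5)–(6).*

*(ii) One has $\|d^k\|^2=\|g^k\|^2+\|w^k\|^2$ and*

$$\langle h,d^k\rangle\le\langle g^k,d^k\rangle=-\|g^k\|^2,\qquad\forall h\in C_k,\tag{7}$$

*with equality for $h=g_i^k$ whenever $\lambda_i^k>0$.*

*(iii) One has $\omega(x^k)\le\|g^k\|$, and $g^k=0$ if and only if $x^k$ is Pareto critical.*

*(iv) If $m=2$ and $u=g_1^k-g_2^k\ne0$, then*

$$\lambda_1^k=\min\Big\{1,\max\Big\{0,\frac{\langle u,S_kg_2^k-g_2^k\rangle}{\|u\|^2}\Big\}\Big\},\qquad\lambda_2^k=1-\lambda_1^k.\tag{8}$$

**Proof** (i) Let $\alpha=1/(1+\|S_k\|^2)$, and let $\Pi$ be the projection onto $C_k$. The solutions are the fixed points of $v\mapsto\Pi\big((1-\alpha)v+\alpha S_kv\big)$. By skew-symmetry,

$$\|(1-\alpha)v+\alpha S_kv\|^2=(1-\alpha)^2\|v\|^2+\alpha^2\|S_kv\|^2\le(1-\alpha)\|v\|^2.$$

The map is therefore a contraction.

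(ii) The first two claims follow from $\langle g^k,w^k\rangle=0$ and (6). The numbers $\langle g_i^k,d^k\rangle$ are at most $-\|g^k\|^2$, and their $\lambda^k$-average equals $-\|g^k\|^2$. This gives the equality case.

(iii) The inequality holds because $g^k\in C_k$. If $0\in C_k$, then (7) with $h=0$ yields $g^k=0$.

(iv) Since $\langle u,S_ku\rangle=0$, condition (6) reads

$$(\lambda-\lambda_1^k)\big(\lambda_1^k\|u\|^2+\langle u,g_2^k-S_kg_2^k\rangle\big)\ge0,\qquad\forall\lambda\in[0,1].$$

Its solution is (8). □

If several weight vectors represent $g^k$, any of them may be used. For $m\ge3$, (6) is a monotone affine variational inequality on $\Lambda$, which we assume to be solved exactly. Its matrix is the Gram matrix of the gradients plus a skew-symmetric matrix of rank at most two. It replaces the quadratic program of steepest descent.

### 2.2 Armijo-type steplength

For $g^k\ne0$, put

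$$r_k=\frac{\|d^k\|}{\|g^k\|}\ge1,\qquad\sigma_k=t_kr_k^2.$$

We use the decrease condition of [6, 20]:

$$F_i(x^k+td^k)<F_i(x^k)-\rho t^2\|d^k\|^2,\qquad i=1,\dots,m.\tag{9}$$

**Proposition 2.2** *Let $g^k\ne0$ and $\rho>0$.*

*(i) Condition (9) holds for all sufficiently small $t>0$.*

*(ii) If the criteria are convex and $t_k>0$ satisfies (9), then $\sigma_k<1/\rho$.*

**Proof** (i) By (7), $F_i(x^k+td^k)\le F_i(x^k)-t\|g^k\|^2+o(t)$.

(ii) The convex function $f=\sum_i\lambda_i^kF_i$ has gradient $g^k$ at $x^k$. Hence

$$-t_k\|g^k\|^2\le f(x^{k+1})-f(x^k)<-\rho t_k^2\|d^k\|^2.\qquad\square$$

We also allow a cap $\sigma_k\le\tau_k$, of the kind used by Grippo and Lucidi [11] for the scalar PRP method. Three rules are considered.

**(R0)** $\tau_k=+\infty$. This is exactly the line search of [6].

**(R1)** $\tau_k=\tau_0$, for an arbitrary finite $\tau_0>0$.

**(R2)** Start from an arbitrary finite $\tau_0>0$. Set $\tau_{k+1}=\tau_k$ if

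$$\|d^{k+1}\|^2+\|w^{k+1}\|^2\le\|d^k\|^2,\tag{10}$$

and $\tau_{k+1}=\tau_k/2$ otherwise.

Rule (R2) is intended for convex criteria only. It needs no extra evaluations and no Lipschitz constant.

### 2.3 Algorithm and convergence analysis

**M-MPRP algorithm**

**Step 0: Initialization.** Choose $x^0$, $\rho>0$ and one of the rules (R0)–(R2). Set $k=0$.

**Step 1: Direction.** Obtain $\lambda^k$, $g^k$ and $d^k$ from (3), (5) and (6). For $m=2$, use (8).

**Step 2: Stopping test.** Stop if $g^k=0$.

**Step 3: Line search.** Determine $\tau_k$. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying $tr_k^2\le\tau_k$ and (9).

**Step 4: Update.** Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 1.

For the rest of this section, we suppose that the algorithm does not stop. Its iterates lie in

$$\mathcal L=\{x: F_i(x)\le F_i(x^0),\ i=1,\dots,m\}.$$

We use the following assumptions.

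**(A0)** $\Delta=\min_i\big(F_i(x^0)-\inf_{\mathcal L}F_i\big)$ is finite.

**(A1)** $\mathcal L$ is bounded.

**(A2)** The gradients $\nabla F_i$ are $L$-Lipschitz, with $L>0$, on an open set $\mathcal N\supset\mathcal L$.

Assumptions (A1) and (A2) are those of [6]. Assumption (A0) only asks that one criterion be bounded below on $\mathcal L$, and it follows from (A1). Put

$$\kappa=\min\Big\{1,\ \frac1{L+2\rho},\ \frac12\inf_k\tau_k\Big\}.$$

**Lemma 2.1** *Assume (A2).*

*(i) For all $k$, $\sigma_k\ge\kappa$.*

*(ii) For all $k$,*

$$\|S_{k+1}\|\le\frac{r_k\|y^k\|}{\|g^k\|}\le L\sigma_k,\qquad r_{k+1}^2\le1+L^2\sigma_k^2.\tag{11}$$

*(iii) Under (A0), $\sum_k\|s^k\|^2\le\Delta/\rho$.*

*(iv) Under (A1), if the criteria are quasiconvex, then $(\sigma_k)$ is bounded.*

**Proof** (i) Let $T>0$ be the supremum of those $t$ for which $[x^k,x^k+td^k]\subset\mathcal L$. By (A2) and (7), for finite $t\in[0,T]$,

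$$F_i(x^k+td^k)\le F_i(x^k)-t\|g^k\|^2+\tfrac L2t^2\|d^k\|^2.$$

If $Tr_k^2<2/L$, all the criteria would be strictly smaller at $x^k+Td^k$ than at $x^k$. By continuity, this contradicts the definition of $T$. Hence the displayed bound holds whenever $tr_k^2<2/L$, and it implies (9) whenever $0<tr_k^2<2/(L+2\rho)$.

If $t_k=1$, then $\sigma_k\ge1$. Otherwise $2t_k$ was rejected, so $2\sigma_k>\tau_k$ or $2\sigma_k\ge2/(L+2\rho)$.

(ii) Since $y^k=\sum_i\lambda_i^k(g_i^{k+1}-g_i^k)$, we have $\|y^k\|\le Lt_k\|d^k\|$. Now apply (4) and $r_{k+1}^2\le1+\|S_{k+1}\|^2$.

(iii) Sum (9) over $k$ for an index $i$ attaining $\Delta$.

(iv) The set $\mathcal L$ is compact and $s^k\to0$. So, for large $k$, the closed ball with centre $x^k$ and radius $\|s^k\|$ lies in $\mathcal N$. Choose $i$ with $\lambda_i^k>0$ and $\|g_i^k\|\ge\|g^k\|$, and put

$$v=\frac{t_k\|g^k\|^2}{\|g_i^k\|^2}\,g_i^k,\qquad\text{so that}\quad\|v\|\le t_k\|g^k\|.$$

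By the equality case of (7), $s^k+v$ is the orthogonal projection of $s^k$ onto $(g_i^k)^\perp$. In particular, the segment $[x^{k+1},x^{k+1}+v]$ lies in the ball.

We claim that $F_i(x^{k+1}+v)\ge F_i(x^k)$. Otherwise $F_i(x^{k+1}+v+\eta g_i^k)<F_i(x^k)$ for small $\eta>0$. Quasiconvexity would then give

$$0\ge\langle g_i^k,s^k+v+\eta g_i^k\rangle=\eta\|g_i^k\|^2,$$

which is impossible. By (9) and the mean value theorem, it follows that

$$\rho\|s^k\|^2<F_i(x^{k+1}+v)-F_i(x^{k+1})\le\langle g_i^k,v\rangle+L\|s^k\|\|v\|\le t_k\|g^k\|^2(1+Lt_kr_k).$$

As $t_k\le1$, we obtain $\rho\sigma_k<1+L\sqrt{\sigma_k}$, which bounds $\sigma_k$. □

The next theorem replaces [6, Theorem 2.1]. Its first part needs no bound on $r_k$: by (11), a large $r_{k+1}$ can only follow a large $\sigma_k$, and the two cancel in a product. The arithmetic–geometric mean inequality has been applied to products of steps before, in qualitative convergence proofs such as that of [12].

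**Theorem 2.1** *Assume (A0) and (A2). Let $\rho>0$ be arbitrary, use (R0) or (R1), and put $K=(L^2+\kappa^{-2})^{1/2}$.*

*(i) For every $N\ge1$,*

$$\min_{k<N}\|g^k\|\le\Big(\prod_{k=0}^{N-1}\|g^k\|\Big)^{1/N}\le K\sqrt{\frac{\Delta}{\rho N}}.\tag{12}$$

*In particular, $\liminf\|g^k\|=0$, and some $x^k$ with $k\le K^2\Delta/(\rho\varepsilon^2)$ is $\varepsilon$-critical.*

*(ii) Suppose in addition either that (R1) is used, or that (A1) holds and the criteria are quasiconvex. Then $\sum_k\|g^k\|^2<\infty$. Hence $g^k\to0$, and every cluster point of $(x^k)$ is Pareto critical.*

**Proof** By the definitions of $r_k$ and $\sigma_k$,

$$\|g^k\|=\frac{r_k}{\sigma_k}\|s^k\|.\tag{13}$$

(i) Lemma 2.1(i)–(ii) gives $r_{k+1}\le K\sigma_k$ and $1\le K\sigma_k$. Since $r_0=1$,

$$\prod_{k=0}^{N-1}\frac{r_k}{\sigma_k}=\frac1{\sigma_{N-1}}\prod_{k=1}^{N-1}\frac{r_k}{\sigma_{k-1}}\le K^N.$$

Therefore, by (13) and Lemma 2.1(iii),

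$$\Big(\prod_{k<N}\|g^k\|^2\Big)^{1/N}\le K^2\Big(\prod_{k<N}\|s^k\|^2\Big)^{1/N}\le\frac{K^2}N\sum_{k<N}\|s^k\|^2\le\frac{K^2\Delta}{\rho N}.$$

This is (12). The other claims follow because no $g^k$ vanishes and $\omega(x^k)\le\|g^k\|$.

(ii) The sequence $(\sigma_k)$ is bounded, by the cap or by Lemma 2.1(iv). Then $(r_k)$ is bounded by (11). Since $\sigma_k\ge\kappa$, the result follows from (13) and Lemma 2.1(iii). □

**Remark 2.1** The proof of (12) uses only the first $N$ iterations, so the complexity bound also covers runs that stop.

Under (R1), an iteration tests (9) at no more than $1+\log_2(\tau_0/\kappa)$ points, so the number of evaluations is also $O(\varepsilon^{-2})$. This order is optimal for dimension-free bounds on functions that are bounded below and have a Lipschitz gradient, already for $m=1$ [3].

Under (R0), we count iterations only. We do not know whether $g^k\to0$ under (R0) for arbitrary nonconvex criteria.

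### 2.4 Last-iterate rate for convex criteria

Although the weights change at each iteration, condition (6) produces a monotonicity property.

**Lemma 2.2** *Assume (A2), and let the criteria be convex. If $L\sigma_k\le1/4$, then (10) holds.*

**Proof** Put $h=g^k+y^k$ and $Y=r_k\|y^k\|$. By (3), $h\in C_{k+1}$, so (6) gives

$$\langle g^{k+1},h-g^{k+1}\rangle\ge\langle w^{k+1},h-g^{k+1}\rangle.$$

Consequently,

$$\|h\|^2\ge\|g^{k+1}\|^2+2\langle w^{k+1},h-g^{k+1}\rangle+\|h-g^{k+1}\|^2\ge\|g^{k+1}\|^2-\|w^{k+1}\|^2.\tag{14}$$

By (11), $\|S_{k+1}\|\le Y/\|g^k\|\le\frac14$. Thus $\|h\|\le\frac54\|g^k\|$, and (14) gives $\frac{15}{16}\|g^{k+1}\|^2\le\frac{25}{16}\|g^k\|^2$. Hence

$$\|w^{k+1}\|^2\le Y^2\frac{\|g^{k+1}\|^2}{\|g^k\|^2}\le\frac53Y^2.\tag{15}$$

The convex function $f=\sum_i\lambda_i^kF_i$ has an $L$-Lipschitz gradient near the segment $[x^k,x^{k+1}]\subset\mathcal L$. It therefore satisfies the Baillon–Haddad inequality $\|y^k\|^2\le L\langle y^k,s^k\rangle$ (cf. [2]). Indeed, if $f$ is $C^2$, then $y^k=Hs^k$ with $0\preceq H\preceq LI$, and the general case follows by mollification. Thus

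$$\langle y^k,d^k\rangle\ge\frac{Y^2}{L\sigma_k}\ge4Y^2.$$

Using $g^k=w^k-d^k$ and $\|y^k\|\le Y$, we get

$$\begin{aligned}\|h\|^2&=\|g^k\|^2-2\langle d^k,y^k\rangle+2\langle w^k,y^k\rangle+\|y^k\|^2\\&\le\|g^k\|^2-8Y^2+\|w^k\|^2+2Y^2=\|d^k\|^2-6Y^2.\end{aligned}$$

Together with (14) and (15), this yields

$$\|d^{k+1}\|^2+\|w^{k+1}\|^2=\|g^{k+1}\|^2+2\|w^{k+1}\|^2\le\|h\|^2+3\|w^{k+1}\|^2\le\|d^k\|^2-Y^2.\qquad\square$$

As in the analysis of steepest descent [7, 10], consider the set

$$\mathcal T=\{z:F_i(z)\le F_i(x^k)\text{ for all }i\text{ and }k\}.$$

It contains every cluster point of $(x^k)$. So the condition $\mathcal T\ne\emptyset$ follows from (A1), and it is necessary for the convergence of the iterates.

Part (i) below follows a familiar argument [18]. The potential in part (ii) is modelled on those used for gradient descent [19]. The new difficulty is the term $w^k$, which is absorbed by means of (10).

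**Theorem 2.2** *Assume (A2), and let the criteria be convex. Below, $C$ denotes a constant depending only on $L$, $\rho$ and $\tau_0$, and in particular not on $n$ or $m$.*

*(i) Under (A1), for any $\rho>0$ and any of the three rules,*

$$\min_{N\le k<2N}\|g^k\|\le\frac{C\operatorname{diam}\mathcal L}N,\qquad N\ge1.$$

*(ii) Suppose that $\mathcal T\ne\emptyset$. Use either (R0) with $\rho\ge4L$, or (R2) with any $\rho>0$. Then*

$$\|g^k\|\le\frac{C\operatorname{dist}(x^0,\mathcal T)}{k+1}\quad\text{for all }k,\qquad\lim_{k\to\infty}k\|g^k\|=0,\tag{16}$$

*and $(x^k)$ converges to a weak Pareto optimum.*

**Proof** Under (R2), Lemma 2.2 shows that (10) can fail only when $\tau_k>1/(4L)$. Hence $\tau_k\ge\min\{\tau_0,1/(8L)\}$, and there are at most $J=\max\{0,\lceil\log_2(4L\tau_0)\rceil\}$ failures. Under (R0) with $\rho\ge4L$, Proposition 2.2(ii) and Lemma 2.2 show that there are none, and we set $J=0$.

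Under every rule, Proposition 2.2(ii) and (11) give

$$r_k\le\bar r=(1+L^2/\rho^2)^{1/2}.$$

Since $t_k=\sigma_k/r_k^2\ge\kappa/\bar r^2$, there is $a>0$, depending only on $L,\rho,\tau_0$, such that $a\le t_k\le1$.

Fix $z\in\mathcal T$. Put $R_k=\|x^k-z\|$ and $\delta_k=\min_i\big(F_i(x^k)-F_i(z)\big)$. By (9) and convexity,

$$0\le\delta_{k+1}\le\delta_k-\rho\|s^k\|^2,\qquad\delta_k\le\langle g^k,x^k-z\rangle.\tag{17}$$

In particular, every $\delta_k$ is positive.

(i) Let $D=\operatorname{diam}\mathcal L$ and $c=\rho a^2$. By (17),

$$\delta_{k+1}\le\delta_k-c\|g^k\|^2\le\delta_k-c\,\delta_k^2/D^2.$$

Thus $1/\delta_{k+1}\ge1/\delta_k+c/D^2$, and $\delta_N\le D^2/(cN)$. Since $c\sum_{k=N}^{2N-1}\|g^k\|^2\le\delta_N$, the claim holds with $C=1/c$.

(ii) Put $E_k=\|d^k\|^2+\|w^k\|^2$ and $b=\rho a^3/4$, and define

$$V_k=R_k^2+(\rho^{-1}+ak)\delta_k+b(k+1)^2E_k.$$

We estimate the three terms of $V_{k+1}$ in turn. From $s^k=t_k(w^k-g^k)$ and (17),

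$$R_{k+1}^2\le R_k^2-2a\delta_k+2R_k\|w^k\|+\|s^k\|^2,\tag{18}$$

$$\big(\rho^{-1}+a(k+1)\big)\delta_{k+1}\le(\rho^{-1}+ak)\delta_k+a\delta_k-\|s^k\|^2-4b(k+1)\|d^k\|^2.\tag{19}$$

For the third term, apply (7) at iteration $k+1$ to $h=g^k+y^k$. This gives

$$\|g^{k+1}\|\le\bar r\|h\|\le\bar r(1+L)\|d^k\|.$$

So $E_{k+1}\le B\|d^k\|^2$ for every $k$, where $B=2\bar r^4(1+L)^2$. When (10) holds, we have the better bound $E_{k+1}\le\|d^k\|^2$.

Let $\chi_k=1$ if (10) fails, and $\chi_k=0$ otherwise. Since $(k+2)^2\le(k+1)^2+3(k+1)\le4(k+1)^2$, we obtain

$$b(k+2)^2E_{k+1}\le b(k+1)^2\big(E_k-\|w^k\|^2\big)+3b(k+1)\|d^k\|^2+4B\chi_kV_k.\tag{20}$$

Add (18)–(20), and use

$$2R_k\|w^k\|-b(k+1)^2\|w^k\|^2\le\frac{R_k^2}{b(k+1)^2}.$$

The result is

$$V_{k+1}\le(1+\epsilon_k)V_k-a\delta_k-b(k+1)\|d^k\|^2,\qquad\epsilon_k=\frac1{b(k+1)^2}+4B\chi_k.\tag{21}$$

Here $\sum_k\epsilon_k\le2/b+4BJ$, so $V_k\le V_0\exp(2/b+4BJ)$.

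By (17), $\rho a^2\|g^0\|^2\le\delta_0\le\|g^0\|R_0$. Since $E_0=\|g^0\|^2$, it follows that $V_0$ is at most $R_0^2$ times a constant depending only on $L,\rho,\tau_0$. As $b(k+1)^2\|g^k\|^2\le V_k$ and $z\in\mathcal T$ is arbitrary, the bound in (16) follows.

Inequality (21) also shows that $(V_k)$ converges and that

$$\sum_k\delta_k<\infty,\qquad\sum_k(k+1)\|d^k\|^2<\infty.$$

The sequence $(\delta_k)$ decreases, and $(\|d^k\|)$ is nonincreasing after the last failure of (10). Summing over the indices between $k/2$ and $k$, we get $k\delta_k\to0$ and $k^2\|d^k\|^2\to0$. This completes (16).

Since $E_k\le2\|d^k\|^2$, we also have $V_k-R_k^2\to0$. Hence $(\|x^k-z\|)$ converges for every $z\in\mathcal T$. In particular, $(x^k)$ has a cluster point $x^*\in\mathcal T$, and taking $z=x^*$ shows that $x^k\to x^*$. Finally, for every $x$,

$$\min_i\big(F_i(x^*)-F_i(x)\big)\le\min_i\big(F_i(x^k)-F_i(x)\big)\le\langle g^k,x^k-x\rangle\longrightarrow0.$$

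So $x^*$ is a weak Pareto optimum. □

**Remark 2.2** The exponent in (16) cannot be improved for this method. Take $n=1$, $F_i(x)=x^q$ with $q\ge4$ even, and a small $x^0>0$. Then $S_k=0$ and $x^{k+1}=x^k\big(1-qt_k(x^k)^{q-2}\big)$. As $t_k\le1$, the increments of $(x^k)^{2-q}$ are bounded. Hence $|g^k|\ge c\,(k+1)^{-1-1/(q-2)}$ for some $c>0$, and $q$ can be arbitrarily large.

**Remark 2.3** Theorem 2.2(ii) remains valid in a real Hilbert space, with weak convergence of $(x^k)$. Only two steps change. The Baillon–Haddad inequality is obtained by restricting $f$ to $x^k+\operatorname{span}\{s^k,y^k\}$. At the end, weak cluster points lie in $\mathcal T$ by weak lower semicontinuity, and Opial's lemma gives the convergence.

## 3 Counterexample and comparison

We now take $m=2$ and return to the B-MPRP algorithm of [6]. Write

$$u(x)=\nabla F_1(x)-\nabla F_2(x),\qquad g(x,\lambda)=\nabla F_2(x)+\lambda u(x),\qquad u^k=u(x^k).$$

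B-MPRP uses (1)–(2) with $g^k=g(x^k,\lambda_k)$, $y^{k-1}=g^k-g^{k-1}$ and rule (R0). The weight $\lambda_k$ minimizes a quadratic $\frac12a_k\lambda^2+b_k\lambda$ over $[0,1]$. By [6, (12)–(13)], the derivative of this quadratic is

$$\varphi_k(\lambda)=a_k\lambda+b_k=-\langle u^k,d^k(\lambda)\rangle,$$

where $d^k(\lambda)$ is the direction that would result from the weight $\lambda$. In particular, $g^0$ is the shortest vector of the segment $[g_1^0,g_2^0]$.

**Theorem 3.1** *Let $F_1,F_2$ be convex and of class $C^2$. Let $x^0$ be a point that is not Pareto critical, and put $\eta_i=\langle\nabla^2F_i(x^0)g^0,g^0\rangle$. Suppose that*

$$\langle g_1^0,g_2^0\rangle<0,\qquad\eta_1\ne\eta_2.\tag{22}$$

*Then there is $\rho_0>0$ with the following property. For all $c>0$ and $\rho\ge c\rho_0$, the B-MPRP algorithm applied to $cF$ from $x^0$, with Armijo constant $\rho$, never stops. Moreover, $\inf_k\|g^k\|>0$, the norms $\|d^k\|$ grow at least geometrically, and $(x^k)$ converges to a point that is not Pareto critical.*

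**Proof** The proof of Proposition 2.2 also applies to B-MPRP, so its steps satisfy $t_kr_k^2<1/\rho$. Multiplying $F$ by $c$ multiplies $g^k$ and $d^k$ by $c$, and leaves $\lambda_k$ and $r_k$ unchanged. The run on $cF$ is therefore a run of the same scheme on $F$ with steps $ct_k$. So it suffices to find $\bar\sigma\in\,]0,1]$ such that the conclusions hold on $F$ for all steps with

$$0<t_k\|d^k\|^2\le\bar\sigma\|g^k\|^2.\tag{23}$$

We may then take $\rho_0=1/\bar\sigma$.

For $k\ge1$, abbreviate

$$p=g^{k-1},\quad d=d^{k-1},\quad u=u^k,\quad h=g(x^k,\lambda_{k-1}),\quad e=h-p,\quad\mu=\lambda-\lambda_{k-1}.$$

Then $g(x^k,\lambda)=h+\mu u$, and (1)–(2) give

$$\varphi_k(\lambda)=\langle u,h+\mu u\rangle+\frac{\langle h,d\rangle\langle u,e+\mu u\rangle-\langle u,d\rangle\langle h,e+\mu u\rangle}{\|p\|^2}.$$

Since $\langle h,d\rangle=-\|p\|^2+\langle e,d\rangle$, this becomes

$$\varphi_k(\lambda)=\langle u,p\rangle+\frac{\langle e,d\rangle\langle u,e+\mu u\rangle-\langle u,d\rangle\langle h,e+\mu u\rangle}{\|p\|^2}.\tag{24}$$

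The first condition in (22) gives

$$\langle u^0,g_1^0\rangle>\|g_1^0\|^2,\qquad\langle u^0,g_2^0\rangle<-\|g_2^0\|^2.\tag{25}$$

Hence $0<\lambda_0<1$ and $\langle u^0,g(x^0,\lambda)\rangle=(\lambda-\lambda_0)\|u^0\|^2$.

*First step: the weight jumps at $k=1$.* Here $d=-p$ and $\langle u^0,p\rangle=0$. Put $\eta=\lambda_0\eta_1+(1-\lambda_0)\eta_2$. This number is positive, because $\eta_1,\eta_2$ are nonnegative and distinct. As $t_0\to0$,

$$\langle u,p\rangle=t_0(\eta_2-\eta_1)+o(t_0),\qquad\langle e,d\rangle=t_0\eta+o(t_0),$$

while $e$, $\langle u,d\rangle$ and $\langle h,u\rangle$ are $O(t_0)$. By (24), uniformly on $[0,1]$,

$$\frac{\varphi_1(\lambda)}{t_0}\longrightarrow\eta_2-\eta_1+(\lambda-\lambda_0)\frac{\eta\|u^0\|^2}{\|g^0\|^2}.$$

The limit is an increasing affine function whose zero differs from $\lambda_0$. The weight $\lambda_1$ tends to the projection of this zero onto $[0,1]$, which also differs from $\lambda_0$. Since $t_0\le\bar\sigma$, there is $\nu\in\,]0,\min\{\lambda_0,1-\lambda_0\}]$ such that

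$$|\lambda_1-\lambda_0|\ge\nu\tag{26}$$

for all sufficiently small $\bar\sigma$.

*Second step: the weights alternate.* By (25) and continuity, we can choose a closed ball $\mathcal B$ with centre $x^0$ and radius $R>0$, and constants $\omega_0,M,\alpha>0$ and $\gamma>1$, such that for all $x,x'\in\mathcal B$ and $\lambda\in[0,1]$,

$$\omega_0\le\|g(x,\lambda)\|\le M,\tag{27}$$

$$\operatorname{sign}(\lambda-\lambda_0)\,\langle u(x'),g(x,\lambda)\rangle\ge2\alpha\qquad\text{if }|\lambda-\lambda_0|\ge\nu,\tag{28}$$

$$|\langle u(x'),g(x,\lambda)\rangle|\ge\gamma\|g(x,\lambda)\|^2\qquad\text{if }\lambda\in\{0,1\}.\tag{29}$$

Let $k\ge2$ and $x^{k-1},x^k\in\mathcal B$. By (23), $\|s^{k-1}\|\|d\|\le\bar\sigma M^2$. The gradients are Lipschitz on $\mathcal B$, so

$$\|e\|\|d\|=O(\bar\sigma),\qquad\|u^k-u^{k-1}\|\|d\|=O(\bar\sigma).$$

The constants depend only on $F$ and $\mathcal B$, however large $\|d\|$ is. Put $q_k=\varphi_k(\lambda_k)=-\langle u^k,d^k\rangle$. Then (24) and (27) yield

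$$\varphi_k(\lambda)=\langle u,p\rangle\Big(1+\frac{\mu\,q_{k-1}}{\|p\|^2}\Big)+O(\bar\sigma),\qquad\lambda\in[0,1].\tag{30}$$

Decrease $\bar\sigma$ so that the error is at most $\alpha$ in absolute value. The optimality of $\lambda_{k-1}$ gives $\mu\,q_{k-1}\ge0$ for all $\lambda\in[0,1]$.

Suppose that $|\lambda_{k-1}-\lambda_0|\ge\nu$. By (28) and (30), $\varphi_k$ has the sign of $\lambda_{k-1}-\lambda_0$ throughout $[0,1]$, and $|\varphi_k|\ge\alpha$ there. Thus

$$\lambda_k=0\ \text{ if }\lambda_{k-1}>\lambda_0,\qquad\lambda_k=1\ \text{ if }\lambda_{k-1}<\lambda_0.$$

In both cases $|\lambda_k-\lambda_0|\ge\nu$ and $|q_k|\ge\alpha$. If moreover $\lambda_{k-1}\in\{0,1\}$, then $|\lambda_k-\lambda_{k-1}|=1$, and (28)–(30) give $|q_k|\ge\gamma|q_{k-1}|$.

*Third step: the iterates stay in $\mathcal B$.* Let $k\ge2$ and $x^0,\dots,x^k\in\mathcal B$. Starting from (26), the second step gives $|q_k|\ge\alpha\gamma^{k-2}$. Since $\|u^k\|\le2M$, we deduce with (23) that

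$$\|d^k\|\ge\frac{\alpha\gamma^{k-2}}{2M},\qquad\|s^k\|\le\frac{2\bar\sigma M^3}{\alpha\gamma^{k-2}}.$$

For $k=0,1$, (23) gives $\|s^k\|\le\bar\sigma\|g^k\|\le\bar\sigma M$ as long as $x^k\in\mathcal B$. Decrease $\bar\sigma$ once more, so that

$$\bar\sigma\Big(2M+\frac{2M^3\gamma}{\alpha(\gamma-1)}\Big)\le R.$$

By induction, all the iterates lie in $\mathcal B$, and $\sum_k\|s^k\|\le R$. They therefore converge to a point of $\mathcal B$. By (27), this point is not critical, and $\|g^k\|\ge\omega_0$ for all $k$. □

**Example 3.1** On $\mathbb R^2$, take $x^0=(0,0)$ and

$$F_1(x)=\tfrac12(x_1+2)^2+\tfrac12(x_2+1)^2,\qquad F_2(x)=\tfrac12(x_1-2)^2+\big(x_2+\tfrac12\big)^2.$$

Then $g_1^0=(2,1)$, $g_2^0=(-2,1)$ and $g^0=(0,1)$. Also $\langle g_1^0,g_2^0\rangle=-3$, $\eta_1=1$ and $\eta_2=2$, so Theorem 3.1 applies. Given any $\rho>0$, choose $0<c\le\rho/\rho_0$. The pair $cF$ satisfies (A1) and (A2), and yet $\liminf\|g^k\|>0$. Thus [6, Theorem 2.1] fails for every value of the Armijo constant.

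The two methods can be compared on this example. The gradients of $cF$ are Lipschitz with $L=2c$. Take $c\le\rho/\max\{\rho_0,8\}$, and run both methods from $x^0$ with the same line search (R0). B-MPRP converges to a noncritical point. By Theorem 2.2(ii), M-MPRP converges to a weak Pareto optimum with $\|g^k\|=o(1/k)$. Both directions are given by explicit formulas, and the two constructions differ only in the definition of $y^{k-1}$. This comparison is theoretical: we have not tested M-MPRP numerically.
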